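# Minimum-Norm Interpolation Under Arbitrary Classes of Covariate Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing finite-sample bounds for benignly overfit linear interpolators under covariate shift mostly concern one target distribution, fixed before training. We determine the worst-case risk over an arbitrary class of targets, so the shift may be chosen after seeing the trained model. The targets need not commute with the source covariance, and the true parameter is fixed. Our main result approximates the minimum-norm interpolator by an explicit average of independent vectors, in every norm and with an optimal relative error. For independent subgaussian features this gives matching upper and lower risk bounds in terms of a bias and a Gaussian width. If overfitting is benign in distribution and $\log p=o(n)$, it gives the worst-case risk up to a factor $1+o(1)$, uniformly over all classes of targets. For a single target it closes the gap between the bias bounds of Mallinar, Zane, Frei and Yu, and shows that the leading constant can depend on fourth moments of the features.

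## 1 Introduction

The minimum-norm interpolator (MNI) can fit noisy labels exactly and still predict well on the distribution that generated its training data [BLLT20, TB23]. Mallinar, Zane, Frei and Yu [MZFY24] studied how this benign overfitting responds to a change in the covariates. For commuting source and target covariances, they bound the variance of the MNI above and below up to constants. Their bias bounds differ by a factor that can be arbitrarily large, and their lower bound averages over random signs of the parameter. They leave both the bias gap and the non-commuting case open.

In applications the target is seldom known in advance. It is known only to lie in a class, and it may react to the deployed model. Bounds for individual targets do not settle this case. We will exhibit a class in which every fixed shift reduces the risk, while the worst shift increases it by an unbounded factor. Every norm of the estimation error is a worst-case risk over some class, so the problem is to understand the MNI in all norms.

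**Summary of contributions.**

- We prove a linear expansion of the MNI that holds in every norm (Theorem 3.1). Its relative error is $\sqrt{(d+\log n)/n}$, where $d$ is an effective dimension. The rate is optimal when $d\ge\log n$.
- We characterize the worst-case risk over any class of targets up to constants, and with the sharp constant in the benign limit (Theorem 3.2). This yields a necessary and sufficient condition for overfitting to be benign uniformly over a class.
- For one arbitrary target and a fixed parameter, we find the variance and the bias with sharp constants (Theorem 3.3). This locates the boundary between beneficial and malignant shifts.

### 1.1 Prior Work and Comparisons

**Risk under a fixed shift:** Tang, Wu, Fan and Jin [TWFJ24] remove commutativity from the upper bounds of [MZFY24]. They also cover ridge regression and a wider family of subgaussian designs than we do. Their bounds are sharp in the sense of recovering the known in-distribution and underparameterized rates, whereas ours match target by target. Exact risk formulas for a fixed target are known when $p$ and $n$ grow proportionally [TAP21, PDT24].

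**Risk under worst-case shifts:** Hao and Zhang [HZ24] show that benign overfitting can make the adversarial risk diverge. Hao, Lin, Zou and Zhang [HLZZ24] bound the worst-case risk of random feature models over a particular family of additive shifts. We place no restriction on the class.

**Precise descriptions of the MNI:** The effective regularization used below comes from [HMRT22, CM22]. Dimension-free equivalents for the risk and related matrix functionals are proved in [CM22, MS24]. Lecué and Shang [LS22] prove an in-distribution lower bound without random signs.

The closest work on non-quadratic losses is by Han and Xu [HX23]. They compare Lipschitz functions and weighted $\ell_q$ risks of the MNI with those of a Gaussian sequence model. Their theory assumes $p\asymp n$, which excludes benign overfitting, and for non-Gaussian designs it covers most parameters rather than all. They conjecture that the comparison extends beyond proportional dimensions. Theorem 3.2(b) gives such a comparison in the benign regime, for every seminorm and with multiplicative error.

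## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\mathbf 1_i$ for the $i$th basis vector, and $g$ for a standard Gaussian vector. The notation $a=(1\pm\eta)b$ means $|a-b|\le\eta b$.

### 2.1 Source and Target Models

We observe $n\ge3$ independent copies of $(x,\;x^\top\theta_s+\varepsilon)$, collected in $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$, with $p>n$. The source covariance is $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$, where $\lambda_1\ge\dots\ge\lambda_p>0$.

**Assumption 2.1.** The vector $z=\Sigma^{-1/2}x$ is centered and isotropic. For every matrix $M$ and every $t\ge0$,
$$\mathbb P\big(|z^\top Mz-\operatorname{tr}M|>K^2(t\|M\|_F+t^2\|M\|_{\rm op})\big)\le2e^{-t^2}.$$
The noise is centered and independent of $x$, with variance $\sigma^2\ge 0$ and $\|\varepsilon\|_{\psi_2}\le K\sigma$.

This Hanson–Wright inequality implies that $z$ is subgaussian. It holds for independent subgaussian coordinates [RV13], the setting of [MZFY24], and also under convex concentration [Ada15]. Assumption 2.1 is in force throughout. The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $K$.

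### 2.2 The Interpolator and Its Worst-Case Risk

The MNI is $\hat\theta=X^+y$. On a well-specified target with parameter $\theta_t$ and second moment matrix $T$, its excess risk is $\|\hat\theta-\theta_t\|_T^2$, where $\|v\|_T^2=v^\top Tv$. For a nonempty bounded set $\mathcal T$ of positive semidefinite matrices, define
$$\|v\|_{\mathcal T}=\sup_{T\in\mathcal T}\|v\|_T,\qquad \mathcal R_{\mathcal T}=\|\hat\theta-\theta_t\|_{\mathcal T}^2 .$$
The supremum is taken after training. By duality, every seminorm equals $\|\cdot\|_{\mathcal T}$ for some class of rank-one matrices.

For a single target, the bias and normalized variance of [MZFY24] are
$$B_T=\|(I-X^+X)\theta_s\|_T^2,\qquad V_T=\operatorname{tr}\big(TX^+(X^+)^\top\big).$$
Neither depends on the law of the noise.

### 2.3 Effective Regularization and Effective Ranks

Let $\kappa>0$ solve $\sum_i\lambda_i/(\lambda_i+\kappa)=n$, and set
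$$H=\Sigma(\Sigma+\kappa I)^{-1},\qquad S=\Sigma^{1/2}(\Sigma+\kappa I)^{-1},\qquad d=\operatorname{tr}H^2,\qquad \delta=\sqrt{\frac{d+\log n}{n}} .$$
Our only condition on the spectrum is $\delta\le c$.

To compare this with [MZFY24], recall the effective ranks $\rho_k=\sum_{i>k}\lambda_i/(n\lambda_{k+1})$ and $R_k=(\sum_{i>k}\lambda_i)^2/\sum_{i>k}\lambda_i^2\ge n\rho_k$. The equation for $\kappa$ gives
$$\frac{1-\rho_k^{-1}}{n}\sum_{i>k}\lambda_i\le\kappa\le\frac1{n-k}\sum_{i>k}\lambda_i\qquad(k<n).$$
If $\rho_k\ge2$, it follows that $d/n\le k/n+4n/R_k\le k/n+4/\rho_k$. For large $n$, the hypotheses $k\le n/C$ and $\rho_k\ge b$ of [MZFY24], with $b$ and $C$ large enough, therefore imply $\delta\le c$.

The parameters enter through
$$\theta_\kappa=H\theta_s,\qquad m=\theta_\kappa-\theta_t,\qquad \phi=\Sigma^{1/2}(\theta_s-\theta_\kappa),\qquad\gamma^2=\sigma^2+|\phi|^2 .$$
Here $\theta_\kappa$ is the population ridge solution and $|\phi|^2$ is its excess risk on the source. We exclude the trivial case $\gamma=0$. The class enters through $\|m\|_{\mathcal T}$ and
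$$\ell^2=\mathbb E\|Sg\|_{\mathcal T}^2,\qquad \ell_0^2=\sup_{T\in\mathcal T}\|STS\|_{\rm op}\le\ell^2 .$$
For a single target, $\ell^2=\operatorname{tr}(TS^2)$.

Let $Z=X\Sigma^{-1/2}$ have rows $z_r$, and let $e=y-X\theta_\kappa$, so that $e_r=z_r^\top\phi+\varepsilon_r$. The *linearized estimator* is
$$\tilde\theta=\theta_\kappa+\frac1n\sum_{r=1}^nS(z_re_r-\phi).$$
Its summands are independent and centered. Put $\Gamma=\operatorname{Cov}(z_1e_1)$ and $\nu=\min\{1,\lambda_{\min}(\Gamma)/\gamma^2\}$.

Since $\Gamma\succeq\sigma^2I$, we have $\nu\ge1/2$ whenever $|\phi|\le\sigma$. If the coordinates of $z$ are independent with fourth moments $\mu_i$, direct expansion gives
$$\Gamma=\gamma^2I+\phi\phi^\top+\operatorname{diag}\big((\mu_i-3)\phi_i^2\big).\tag{1}$$
Equivalently, $v^\top\Gamma v=\sigma^2|v|^2+\sum_{i<j}(v_i\phi_j+v_j\phi_i)^2+\sum_i(\mu_i-1)v_i^2\phi_i^2$. Comparing with the case $\mu_i=3$ shows that $\nu\ge\min\{1,\min_i(\mu_i-1)/2\}$, even without noise.

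## 3 Main Theorems

Appendix B outlines the arguments. The first theorem is proved in Appendix C.

**Theorem 3.1** (Expansion in every norm). *Suppose $\delta\le c$. There is an event $\mathcal E$, depending only on $X$, with $\mathbb P(\mathcal E)\ge1-Ce^{-cn}$, such that the following hold for every $\theta_s$ and every class $\mathcal T$.*

*(a) The linearization error satisfies*
$$\mathbb E\big[\|\hat\theta-\tilde\theta\|_{\mathcal T}^2\,1_{\mathcal E}\big]\le C\delta^2\,\frac{\gamma^2\ell^2}{n}.$$

*(b) For each $t\ge0$, with probability at least $1-Ce^{-cn}-e^{-t^2}$,*
$$\|\hat\theta-\theta_\kappa\|_{\mathcal T}\le C\gamma\,\frac{\ell+t\ell_0}{\sqrt n}.$$

No factor depends on $p$, on the condition number of $\Sigma$, or on the cardinality of $\mathcal T$. The next theorem, proved in Appendix E, turns the expansion into a characterization of the risk.

**Theorem 3.2** (Upper and lower bounds for the worst-case risk). *Suppose that $\delta\le c$, that $z$ has independent coordinates, and that $p\le e^n$. Let $\theta_s$, $\theta_t$ and $\mathcal T$ be arbitrary.*

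*(a) If $\delta^2\le c\nu$, then*
$$c\nu\Big(\|m\|_{\mathcal T}^2+\frac{\gamma^2\ell^2}n\Big)\le\mathbb E[\mathcal R_{\mathcal T}1_{\mathcal E}]\le C\Big(\|m\|_{\mathcal T}^2+\frac{\gamma^2\ell^2}n\Big).$$

*(b) If $|\phi|\le\sigma$, then with $\zeta=\big((\log^2n+\log p)/n\big)^{1/4}$,*
$$\mathbb E[\mathcal R_{\mathcal T}1_{\mathcal E}]=\Big(1\pm C\big(\delta+|\phi|/\sigma+\zeta\big)\Big)\;\mathbb E\sup_{T\in\mathcal T}\Big\|m+\frac{\sigma}{\sqrt n}Sg\Big\|_T^2 .$$

By (10) below, the expected in-distribution excess risk on $\mathcal E$ has order $|\phi|^2+\sigma^2d/n$. Hence the relative error in (b) vanishes whenever that risk is $o(\sigma^2)$ and $\log p=o(n)$.

For a single target, neither independence nor a bound on $p$ is needed. Appendix D proves the following.

**Theorem 3.3** (Variance and bias for one target). *Suppose $\delta\le c$, and let $T\succeq0$ be arbitrary.*

*(a) For $2\le t\le\sqrt n$, with probability at least $1-Ce^{-cn}-e^{-t^2}$,*
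$$V_T=\big(1\pm C(\delta+t/\sqrt n)\big)\,\frac1n\sum_{i=1}^p\frac{T_{ii}\lambda_i}{(\lambda_i+\kappa)^2}.$$

*(b) If $\delta^2\le\nu$, then*
$$\mathbb E[\mathcal R_{\{T\}}1_{\mathcal E}]=\big(1\pm C\delta/\sqrt\nu\big)\Big(\|m\|_T^2+\frac{\operatorname{tr}(STS\,\Gamma)}n\Big).$$
*With $\sigma=0$ and $\theta_t=\theta_s$, this is a formula for $\mathbb E[B_T1_{\mathcal E}]$.*

Part (a) with $t=c\sqrt n$ extends the two-sided variance bound of [MZFY24] to all targets. For independent coordinates with $\mu_i\ge1+c_0$ and small $\delta$, part (b) gives
$$\mathbb E[B_T1_{\mathcal E}]\asymp\kappa^2\|(\Sigma+\kappa I)^{-1}\theta_s\|_T^2+\frac{|\phi|^2\operatorname{tr}(TS^2)}n,$$
with constants depending also on $c_0$. This removes the bias gap, the random signs and the commutativity assumption.

Theorem 3.1(b) with $\sigma=0$ and $t=\sqrt n$ also recovers their high-probability bias bound, which has order $|\theta_s|^2\operatorname{tr}(T(I-H))$. To see this, use $|\phi|^2\le\kappa|\theta_s|^2$ and $\kappa S^2\preceq I-H$.

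### 3.1 A Taxonomy of Fixed and Adaptive Shifts

Following [MZFY24], a shift is *beneficial* for the variance if $V_T<V_\Sigma$ and *malignant* if $V_T>V_\Sigma$. Define
$$\omega(T)=\sum_i\frac{H_{ii}^2}{d}\cdot\frac{T_{ii}}{\lambda_i}.$$

**Corollary 3.4** (Beneficial and malignant shifts). *If $\delta\le c$ and $2\le t\le c\sqrt n$, then with probability at least $1-Ce^{-cn}-2e^{-t^2}$,*
$$V_T/V_\Sigma=\big(1\pm C(\delta+t/\sqrt n)\big)\,\omega(T).$$

This follows by applying Theorem 3.3(a) to $T$ and to $\Sigma$. The boundary between the two kinds of shift is the hyperplane $\omega(T)=1$, up to a window of order $\delta+t/\sqrt n$. If the first $k$ eigenvalues are multiplied by $\alpha$ and the rest by $\beta$, the boundary is
$$(\alpha-1)\sum_{i\le k}H_{ii}^2=(1-\beta)\sum_{i>k}H_{ii}^2.$$
This covers the range between the mild and severe regimes of [MZFY24].

For shifts chosen after training we have the following criterion, proved in Appendix E.

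**Corollary 3.5** (Uniformly benign overfitting). *Consider a sequence of problems with independent coordinates, $K$ fixed, $p\le e^n$, $\delta\to0$ and $\nu$ bounded away from zero. Then $\mathcal R_{\mathcal T}\to0$ in probability if and only if $\|m\|_{\mathcal T}\to0$ and $\gamma^2\ell^2/n\to0$.*

## 4 Examples

### 4.1 Classes of Shifts

In this subsection the coordinates are independent, $\delta\to0$, $\log p=o(n)$ and $|\phi|\le\sigma$.

**A malignant class of beneficial shifts.** Let $\theta_s=\theta_t=0$ and $\lambda_k\ge\kappa$. Take
$$T_i=\tfrac12\Sigma+\tfrac d4\lambda_i\mathbf 1_i\mathbf 1_i^\top,\qquad i\le k.$$
Each member has $\omega(T_i)\le3/4$. For the class, however, $\ell^2=\frac d2+\frac d4\mathbb E\max_{i\le k}H_{ii}^2g_i^2\asymp d\log(2k)$. The worst-case risk therefore has order $\log(2k)$ times the in-distribution risk.

**Bounded perturbations.** Let $\theta_t=\theta_s$, and let the target covariate be $x+\xi$, where $\xi$ may depend on $x$ and $\max_i|\xi_i|\le a$. Then $\|v\|_{\mathcal T}^2=\mathbb E(|x^\top v|+a\sum_i|v_i|)^2$. By Theorem 3.2(a), the worst-case risk has order
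$$|\phi|^2+\frac{\sigma^2d}n+a^2\Big(\sum_i\frac{\kappa|\theta_{s,i}|}{\lambda_i+\kappa}\Big)^2+\frac{a^2\sigma^2}n\Big(\sum_i\frac{\sqrt{\lambda_i}}{\lambda_i+\kappa}\Big)^2 .$$

### 4.2 Tightness of the Rate and the Assumptions

**The rate.** Take a Gaussian design with $\Sigma=T=I$ and $\theta_s=0$. Then $d=\ell^2=n^2/p$ and $\tilde\theta=X^\top y/p$. With $W=XX^\top$,
$$\mathbb E_\varepsilon|\hat\theta-\tilde\theta|^2=\sigma^2p^{-2}\operatorname{tr}\big(W^{-1}(W-pI)^2\big).$$
With probability bounded below, $\|W\|_{\rm op}\lesssim p$ and $\|W-pI\|_F^2\gtrsim n^2p$. The left side of Theorem 3.1(a) is thus at least $c(d/n)\gamma^2\ell^2/n$. This matches the upper bound when $d\ge\log n$.

**Fourth moments.** Take i.i.d. coordinates with fourth moment $\mu$. Let $\lambda_1=\lambda_2$, $\sigma=0$, $\theta_s=\theta_t=\mathbf 1_1+\mathbf 1_2$, and $T=vv^\top$ with $v=\mathbf 1_1-\mathbf 1_2$. Then $\|m\|_T=0$, and (1) and (10) give
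$$\mathbb E[B_T1_{\mathcal E}]=\Big(\frac{\mu-1}2+O(\delta)\Big)\frac{\gamma^2\ell^2}n .$$
No formula involving only $n,\Sigma,T,\theta_s$ can therefore have vanishing relative error for all targets. The case $\mu=1$ shows that $\nu$ cannot be dropped from Theorem 3.2(a). Related fourth-moment corrections are known for fluctuations of resolvent forms [PZ08].

**The dimension.** Take Rademacher coordinates, $\Sigma=I$, $\theta_s=\theta_t=0$ and the maximum norm. On $\mathcal E$ we have $XX^\top\succeq n\kappa I/2$, so $\max_i|\hat\theta_i|\le2|y|/(\kappa\sqrt n)$. The risk is then $O(\sigma^2/\kappa^2)$, while $\gamma^2\ell^2/n\asymp\sigma^2\log p/(n\kappa^2)$. The lower bound in Theorem 3.2(a) thus fails if $\log p/n\to\infty$.

## 5 Conclusion and Future Work

In the benign regime, the MNI behaves in every norm like population ridge regression plus an independent average. Its worst-case risk is governed by the shrinkage bias and a Gaussian width of the class of targets.

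We require $d/n$ to be small, so tempered overfitting in general is not covered. Our lower bounds for the bias and the worst-case risk hold in expectation on $\mathcal E$, rather than with high probability. We also leave open a sharp Gaussian formula for general classes when $|\phi|$ is comparable to $\sigma$.

## A Results from prior work and a technical lemma

For a random scalar or vector $\xi$, write $\|\xi\|_q=(\mathbb E|\xi|^q)^{1/q}$. For bounded $D\subset\mathbb R^p$, let $\operatorname{wid}D=\mathbb E\sup_{v\in D}|v^\top g|$ and $\operatorname{rad}D=\sup_{v\in D}|v|$. We use the following facts.

**(A1) Talagrand's comparison** [Ver18, §§8.5–8.7]. If $0\in D$, $\xi_0=0$ and $\|\xi_v-\xi_{v'}\|_{\psi_2}\le|v-v'|$ on $D$, then
$$\Big\|\sup_{v\in D}|\xi_v|\Big\|_q\lesssim\operatorname{wid}D+\sqrt q\operatorname{rad}D.$$
In particular, a $C$-subgaussian vector $\xi$ satisfies $\|M\xi\|_q\lesssim\|M\|_F+\sqrt q\|M\|_{\rm op}$. Another consequence is Chevet's inequality:
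$$\Big\|\sup_{v\in D}|Zv|\Big\|_q\lesssim\operatorname{wid}D+(\sqrt n+\sqrt q)\operatorname{rad}D.$$

**(A2) Sudakov's inequality** [Ver18, §7.4]. An $a$-separated subset of $D$ has log-cardinality at most $C(\operatorname{wid}D)^2/a^2$.

**(A3) Decoupling** (see [Ver18, §6.1]). Let $\xi_r$ be independent, with independent copies $\xi'_r$. Suppose the vector-valued kernels $h_{rs}$ have mean zero in each argument separately. Then for any seminorm $F$ and any $q\ge1$,
$$\Big\|F\Big(\sum_{r\ne s}h_{rs}(\xi_r,\xi_s)\Big)\Big\|_q\le4\Big\|F\Big(\sum_{r,s}h_{rs}(\xi_r,\xi_s')\Big)\Big\|_q .$$
Indeed, the first sum is four times the average over subsets $I$ of the sum over $r\in I$, $s\notin I$. Each of these has the law of a conditional expectation of the second sum.

**(A4) Contraction** [LT91, Theorem 4.4 and Lemma 4.6]. Let $\xi$ and $\xi'$ each have independent symmetric coordinates. Multiplying the coordinates of $\xi$ by numbers in $[-1,1]$ does not increase $\|F(\xi)\|_q$. If $a\ge1$ and $\mathbb P(|\xi_i|>t)\le a\,\mathbb P(|\xi_i'|>t)$ for all $i$ and $t>0$, then $\|F(\xi)\|_q\le a\|F(\xi')\|_q$.

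**(A5) Gaussian coupling** [Sak84]. Let $\xi_r$ be independent and centered, with $a\,\mathbb E|\xi_r|^3e^{a|\xi_r|}\le\mathbb E\xi_r^2$ for some $a>0$. Put $b^2=\sum_r\mathbb E\xi_r^2$. There is a coupling with $g_1\sim N(0,1)$ such that $\mathbb E\exp(ca|\sum_r\xi_r-bg_1|)\le1+ab$, where $c$ is universal.

**Lemma A.1.** *For symmetric $M$, with probability at least $1-Ce^{-n}$,*
$$\|ZMZ^\top-(\operatorname{tr}M)I\|_{\rm op}\lesssim\sqrt n\|M\|_F+n\|M\|_{\rm op}.$$

*Proof.* Assumption 2.1 and a union bound control the diagonal. For a unit vector $a\in\mathbb R^n$, the vector $\xi=Z^\top a$ is subgaussian. By (A3) and (A1),
$$\Big\|\sum_{r\neq s}a_ra_sz_r^\top Mz_s\Big\|_q\le4\|\xi^\top M\xi'\|_q\lesssim\sqrt q\|M\|_F+q\|M\|_{\rm op}.$$
Take $q=4n$, apply Markov's inequality, and take a union bound over a $1/4$-net of the sphere of size at most $9^n$. ∎

## B Overview of proof techniques

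We first show that each linear functional of $\hat\theta-\tilde\theta$ is subgaussian, with a constant smaller by a factor $\delta$ than the natural scale. This step uses leave-one-out identities and martingales, as is customary for deterministic equivalents [CM22, MS24].

That gain holds only down to probabilities of order $e^{-Cn\delta^2}$, which is insufficient for a general norm. We therefore split the dual ball into a net of size $e^{n\delta^2}$ and a remainder of small Euclidean radius. Treating coarse and fine scales differently is an idea from the theory of multiplier processes [Men16]. Chaining controls the net. On the remainder we expand the MNI to second order. The second-order term is handled by decoupling, and what is left is small enough for the Cauchy–Schwarz inequality.

## C Proof of the expansion

Put $F(x)=\|Sx\|_{\mathcal T}$. Then $F(x)=\max_{v\in D}v^\top x$ for a compact symmetric convex set $D$ with $\operatorname{wid}D\le\ell$ and $\operatorname{rad}D=\ell_0$. We may assume $\ell>0$. Write $\delta_q=\delta+\sqrt{q/n}$. We often use $1/n\le\delta/\sqrt n\le\delta^2$.

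### C.1 Identities

Let $\Lambda=\Sigma/\kappa$, so that $H=\Lambda(I-H)$ and $\operatorname{tr}H=n$. Let $A=Z\Lambda Z^\top/n$. When $A$ is invertible, define
$$L=\Lambda Z^\top A^{-1}/n,\qquad N=\Lambda-LZ\Lambda,\qquad u=A^{-1}y .$$
Also set
$$w=S^{-1}(\hat\theta-\theta_\kappa),\qquad Y_r=z_re_r-\phi,\qquad\bar w=\frac1n\sum_rY_r,\qquad\Delta=w-\bar w .$$
Thus $\|\hat\theta-\tilde\theta\|_{\mathcal T}=F(\Delta)$.

We have $\hat\theta=X^\top u/(n\kappa)$, $\theta_\kappa=\Sigma^{1/2}\phi/\kappa$ and $y=e+Z\Lambda\phi$. These give
$$ZHw=e,\qquad (I-H)w=Z^\top u/n-\phi,\qquad Hw=Le-N\phi,\qquad u=A^{-1}e+nL^\top\phi,\tag{2}$$
and hence
$$\Delta=Hw-Z^\top(e-u)/n.\tag{3}$$

A superscript $(r)$ denotes the same quantity computed without observation $r$, keeping $\kappa$ and the normalization $1/n$. In particular, $\bar w^{(r)}=\bar w-Y_r/n$. Put
$$\tau_r=z_r^\top N^{(r)}z_r/n,\qquad\pi_r=e_r-z_r^\top Hw^{(r)}.$$
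Here $\pi_r$ is the leave-one-out residual, so $\hat\theta-\hat\theta^{(r)}=\pi_rX^+\mathbf 1_r$. Block inversion of $A$ gives
$$(A^{-1})_{rr}=\frac1{\tau_r},\qquad L\mathbf 1_r=\frac{N^{(r)}z_r}{n\tau_r},\qquad N=N^{(r)}-\frac{N^{(r)}z_rz_r^\top N^{(r)}}{n\tau_r},\tag{4}$$
$$u_r=\frac{\pi_r}{\tau_r},\qquad H(w-w^{(r)})=\pi_rL\mathbf 1_r,\qquad e_r-u_r=z_r^\top Hw^{(r)}+(\tau_r-1)u_r.\tag{5}$$

The map $\theta_s\mapsto\phi$ is a bijection. We append $[v]$ to quantities computed in the noiseless problem with $\phi=v$. Then
$$u[v]=A^{-1}Z(I+\Lambda)v=n(S^{-1}X^+)^\top v.\tag{6}$$

### C.2 The good event

Fix a small constant $\eta_0$. Label coordinate $i$ by $+$ if $\Lambda_{ii}>\eta_0$ and by $-$ otherwise. The number of $+$ coordinates is $k_+\le4d/\eta_0^2$. Moreover,
$$n-k_+\le\operatorname{tr}\Lambda_-\le(1+\eta_0)n,\qquad\|\Lambda_-\|_F^2\le4d.$$

Let $\mathcal E_0$ be the event that all eigenvalues of $A_-=Z_-\Lambda_-Z_-^\top/n$ and of $Z_+^\top Z_+/n$ lie in $[1/2,2]$. Let $\mathcal E_r$ be the same event with row $r$ deleted, and let $\mathcal E=\bigcap_{r=0}^n\mathcal E_r$. Choose first $\eta_0$ and then the bound on $\delta$ small enough. Lemma A.1 and the standard singular value bound [Ver18, Theorem 4.6.1] then give $\mathbb P(\mathcal E^c)\le Ce^{-cn}$.

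**Lemma C.1.** *On $\mathcal E_0$ we have $\|A^{-1}\|_{\rm op}\le2$, $\|L\|_{\rm op}\lesssim n^{-1/2}$ and $0\preceq N\preceq CH$. The same bounds hold for the leave-one-out matrices on $\mathcal E_r$. On $\mathcal E$ we have $1/2\le\tau_r\le C$.*

*Proof.* The first bound follows from $A\succeq A_-$. Since $\|\Lambda_-Z_-^\top\|_{\rm op}\le\sqrt{2n}$, the rows $L_-$ satisfy the second bound. The identity $ZL=I$ gives $Z_+L_+=I-A_-A^{-1}$, which bounds $L_+$.

Next, $v^\top Nv=\min_a|\Lambda^{1/2}(v-Z^\top a)|^2$. Choosing $a=Z_+(Z_+^\top Z_+)^{-1}v_+$ cancels the $+$ coordinates and gives
$$v^\top Nv\le2v_-^\top\Lambda_-v_-+8|v_+|^2\le Cv^\top Hv.$$
Finally, $\tau_r\ge1/2$ by (4), and $n\tau_r\lesssim z_r^\top Hz_r\le\|Z_+\|_{\rm op}^2+n\|A_-\|_{\rm op}\le 4n$. ∎

Let $G=\gamma+|e|/\sqrt n$. Then $\|G\|_q\lesssim\gamma(1+\sqrt{q/n})$. By (2) and Lemma C.1, on $\mathcal E_0$ and for all $v$,
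$$|Hw|+|u|/\sqrt n\lesssim G,\qquad|v^\top w|+|v^\top\bar w|\lesssim G\big(|v|+|Zv|/\sqrt n\big).\tag{7}$$
The leave-one-out versions hold on $\mathcal E_r$, and the bound for $\bar w$ needs no event.

We record two further bounds. First, (5) and conditioning on the other observations give $\|u_r1_{\mathcal E}\|_8\lesssim\gamma$. Second, by Hölder's inequality,
$$\|\xi1_{\mathcal E_r}\|_8\lesssim\gamma\quad\Longrightarrow\quad\|\xi(1_{\mathcal E_r}-1_{\mathcal E})\|_4\lesssim\gamma/n.\tag{8}$$

### C.3 First-order estimates

**Lemma C.2.** *Let $\xi$ be a random vector. Suppose that for every unit $v$ we have $|v^\top\xi|\lesssim G(1+|Zv|/\sqrt n)$, and that $\mathbb P(|v^\top\xi|>C\gamma s)\le Ce^{-ns^2}$ for $0<s\le c$. Then for every seminorm $F$ and every $q\ge1$,*
$$\|F(\xi)/G\|_q\lesssim(\ell+\sqrt q\,\ell_0)/\sqrt n .$$
*In particular, for $q\le n$ we have $\|F(\bar w)\|_q\lesssim\gamma(\ell+\sqrt q\,\ell_0)/\sqrt n$ and $\|H\bar w\|_q\lesssim\gamma\delta_q$.*

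*Proof.* We claim that $\mathbb P(|v^\top\xi|/G>Cs)\le Ce^{-ns^2}$ for all $s>0$. For $s\le c$ this follows from $G\ge\gamma$. For $s>c$ it follows from $\mathbb P(|Zv|>C\sqrt n(1+s))\le e^{-ns^2}$. So $\sqrt n\,\xi/G$ is subgaussian, and (A1) applies.

The vector $\bar w$ meets the hypotheses by (7) and Bernstein's inequality. Cauchy–Schwarz then removes $G$. ∎

**Lemma C.3.** *For $2\le q\le n$,*
$$\Big\|\Big(|Hw|+\max_r|Hw^{(r)}|+|u-e|/\sqrt n\Big)1_{\mathcal E}\Big\|_q\lesssim\gamma\delta_q .$$

*Proof.* Let $a=e-ZH\bar w$. By (2) and (3), $ZH\Delta=a$ and $H\Delta=\Lambda H\bar w+\Lambda Z^\top(u-e)/n$. Solving these equations gives
$$u-e=A^{-1}a-nL^\top H\bar w,\qquad H\Delta=La+NH\bar w .$$
On $\mathcal E$, therefore, $|Hw|+|u-e|/\sqrt n\lesssim|a|/\sqrt n+|H\bar w|$.

The coordinates of $a$ are
$$a_r=-z_r^\top H\bar w^{(r)}-(z_r^\top Hz_r/n-1)e_r+z_r^\top H\phi/n .$$
We bound the three resulting vectors in $L^q$.

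- By (A3), the first has norm at most $4\|ZH\bar w'\|_q\lesssim\sqrt n\gamma\delta_q$, where $\bar w'$ is an independent copy of $\bar w$.
- Assumption 2.1 and a union bound give $\|\max_r|z_r^\top Hz_r/n-1|\|_{2q}\lesssim\delta_q^2\lesssim\delta_q$. So the second also has norm $\lesssim\sqrt n\gamma\delta_q$.
- The third has norm $\lesssim\gamma/\sqrt n$.

Finally, (5) gives $|H(w-w^{(r)})|\lesssim(|e_r|+|u-e|)/\sqrt n$ on $\mathcal E$, and $\|\max_r|e_r|\|_q\lesssim\gamma\sqrt{q+\log n}$. ∎

**Lemma C.4.** *For $q\ge2$, $\|(\tau_r-1)1_{\mathcal E}\|_q\lesssim(\sqrt{dq}+q)/n$.*

*Proof.* Let $\bar\tau=\operatorname{tr}N/n$, and put
$$\xi_r=n(\tau_r-\bar\tau),\qquad\xi_r'=z_r^\top HN^{(r)}z_r-\operatorname{tr}(HN).$$
On $\mathcal E_r$ we have $\|N^{(r)}\|_F\lesssim\sqrt d$ and $\|N^{(r)}\|_{\rm op}\lesssim1$. By (4), $N^{(r)}-N$ is positive semidefinite with trace at most $\|N^{(r)}\|_{\rm op}$. Applying Assumption 2.1 to $z_r$, conditionally on the other rows, gives
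$$\|\xi_r1_{\mathcal E}\|_q+\|\xi_r'1_{\mathcal E}\|_q\lesssim\sqrt{dq}+q.$$

Take the trace of $N(I-H)=H-LZH$ and use (4). The result is
$$n(1-\bar\tau)=\frac1n\sum_r\frac{\xi_r'+(1-\tau_r)\operatorname{tr}(HN)}{\tau_r}.$$
On $\mathcal E$ we have $0\le\operatorname{tr}(HN)\le Cd$. The finite number $x=\|(1-\bar\tau)1_{\mathcal E}\|_q$ therefore satisfies $nx\le C(\sqrt{dq}+q)+Cdx$. Since $Cd\le n/2$, we get $x\lesssim(\sqrt{dq}+q)/n$. Now use $\tau_r=\bar\tau+\xi_r/n$. ∎

### C.4 One direction

**Lemma C.5.** *There is $c_1>0$ such that for every unit $v$ and $0<s\le c_1$,*
$$\mathbb P\big(|v^\top\Delta|1_{\mathcal E}>C\gamma(\delta+s)s\big)\le Ce^{-ns^2}.$$
*Moreover, $\|v^\top\Delta\,1_{\mathcal E}\|_4\lesssim\gamma\delta/\sqrt n$.*

*Proof.* Write $f=v^\top\Delta\,1_{\mathcal E}$.

*The mean.* By (3) and (5), on $\mathcal E$,
$$v^\top\Delta=\frac1n\sum_rv^\top(I-z_rz_r^\top)Hw^{(r)}+\frac{v^\top L\pi}n-\frac1n\sum_r(v^\top z_r)u_r(\tau_r-1).$$
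Each summand in the first sum has mean zero when multiplied by $1_{\mathcal E_r}$. By (8), this sum contributes $O(\gamma/n)$ to $\mathbb Ef$. The middle term is $O(G/n)$, because $|\pi|\lesssim|u|$. By Hölder's inequality and Lemma C.4, the last sum contributes $O(\gamma\delta/\sqrt n)$. Hence $|\mathbb Ef|\lesssim\gamma\delta/\sqrt n$.

*The increments.* The variable $f_r=v^\top(\Delta^{(r)}+\phi/n)1_{\mathcal E_r}$ does not depend on observation $r$. By (5) and (6), on $\mathcal E$ we have $f-f_r=Q_r$, where
$$Q_r=\frac1n\left[\frac{\big(z_r^\top v-z_r^\top Hw^{(r)}[v]\big)\big(e_r-z_r^\top Hw^{(r)}\big)}{\tau_r}-(z_r^\top v)e_r\right].$$

Set $\eta=\delta+s$ and $q=6n\eta^2$. For a large constant $C_1$, let $\mathcal B_r$ be the part of $\mathcal E_r$ on which
$$|Hw^{(r)}|\le C_1\gamma\eta,\qquad|Hw^{(r)}[v]|\le C_1\eta,\qquad|\tau_r-1|\le C_1\eta .$$
If $\delta$ and $c_1$ are small enough, then $C_1\eta\le1/2$, $q\le n$ and $\mathbb P(\mathcal E^c)\lesssim e^{-q}$. Lemmas C.3 and C.4 with Markov's inequality give $\mathbb P((\mathcal E\cap\mathcal B_r)^c)\lesssim e^{-q}$.

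Write $f-f_r=Q_r1_{\mathcal B_r}+Q_r'$. Expanding $Q_r$ shows that, conditionally on all other observations, $Q_r1_{\mathcal B_r}$ has subexponential norm $\lesssim\gamma\eta/n$. The variable $Q'_r$ vanishes on $\mathcal E\cap\mathcal B_r$, and $\|Q_r'\|_2\lesssim\gamma$ by (7). So $\mathbb E|Q_r'|\lesssim\gamma e^{-q/2}$.

*Concentration.* Let $\mathbb E_r$ denote expectation given the first $r$ observations. Since $(\mathbb E_r-\mathbb E_{r-1})f_r=0$,
$$f-\mathbb Ef=\sum_r(\mathbb E_r-\mathbb E_{r-1})(Q_r1_{\mathcal B_r})+\sum_r(\mathbb E_r-\mathbb E_{r-1})Q_r'.$$
Each term of the first sum is obtained by centering $Q_r1_{\mathcal B_r}$ in observation $r$ and then averaging over later observations. By Jensen's inequality, its subexponential norm given the past is $\lesssim\gamma\eta/n$. Bernstein's inequality for martingales bounds the first sum by $C\gamma\eta s$, except with probability $2e^{-ns^2}$.

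By Markov's inequality, the second sum is at most $\gamma/n$ in absolute value, except with probability $Cn^2e^{-3n\eta^2}\le Ce^{-ns^2}$. Here we used $n\delta^2\ge\log n$. Together with the bound on the mean, this proves the tail bound for $s\ge n^{-1/2}$. For smaller $s$ it is trivial.

For the fourth moment, integrate the tail bound up to $s=c_1$. The remaining event has probability at most $Ce^{-c_1^2n}$, and on it we use $\|f\|_8\lesssim\gamma$ from (7). ∎

### C.5 Second-order expansion

**Lemma C.6.** *On $\mathcal E$ we have $\Delta=U+a-Z^\top b/n$, where*
$$\|F(U)\|_2\lesssim\gamma\delta\ell/\sqrt n,\qquad\|a1_{\mathcal E}\|_4\lesssim\gamma\delta^2,\qquad\|b1_{\mathcal E}\|_4\lesssim\sqrt n\,\gamma\delta^2.$$

*Proof.* By (3) and (5), the identity holds with
$$U=\frac1{n^2}\sum_{r\ne s}(I-z_rz_r^\top)HY_s,\qquad a=H\Delta+\frac{H\bar w}n,\qquad b_r=z_r^\top H\Delta^{(r)}+(\tau_r-1)u_r .$$

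By (A3), we may replace $U$ with $(I-Z^\top Z/n)H\bar w'$. Given $\bar w'$, this is $-\bar w[H\bar w']$. Two applications of Lemma C.2 yield
$$\|F(U)\|_2\lesssim\|H\bar w'\|_2\,\ell/\sqrt n\lesssim\gamma\delta\ell/\sqrt n.$$

Apply Lemma C.5 to each coordinate and use Minkowski's inequality. This gives $\|H\Delta1_{\mathcal E}\|_4\lesssim\sqrt d\,\gamma\delta/\sqrt n\le\gamma\delta^2$, and the bound on $a$ follows.

By (4) and (5),
$$H\Delta^{(r)}=H\Delta-u_rN^{(r)}z_r/n+HY_r/n.$$
On $\mathcal E$, the last two terms have $L^4$ norm $\lesssim\gamma\sqrt d/n\le\gamma\delta^2$. By (8), it follows that $\|H\Delta^{(r)}1_{\mathcal E_r}\|_4\lesssim\gamma\delta^2$. This vector is independent of $z_r$, so the first term of $b_r$ has $L^4$ norm $\lesssim\gamma\delta^2$ on $\mathcal E$. The second term obeys the same bound by Lemma C.4 and $\|u_r1_{\mathcal E}\|_8\lesssim\gamma$. Minkowski's inequality over $r$ finishes the proof. ∎

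### C.6 Proof of Theorem 3.1

*(a)* Let $\varrho=C\ell/(\delta\sqrt n)$, and let $D_1\ni0$ be a maximal $\varrho$-separated subset of $D$. For large enough $C$, (A2) gives $\log|D_1|\le n\delta^2$. Also $D\subset D_1+D_2$, where $D_2=\{v\in2D:|v|\le\varrho\}$.

*The net.* We may assume $3\delta\le c_1$. With the constant $C$ of Lemma C.5, let $\mathcal G$ be the part of $\mathcal E$ on which $|v^\top\Delta|\le12C\gamma\delta^2|v|$ for all $v\in D_1-D_1$. Taking $s=3\delta$ in that lemma gives
$$\mathbb P(\mathcal E\setminus\mathcal G)\lesssim e^{2n\delta^2-9n\delta^2}\le n^{-7}.$$
For $v\in D_1-D_1$ and all $s>0$,
$$\mathbb P\big(|v^\top\Delta|1_{\mathcal G}>4C\gamma\delta s|v|\big)\le Ce^{-ns^2}.$$
For $s\le3\delta$ this is Lemma C.5, and for larger $s$ the event is empty. Hence (A1) gives
$$\Big\|\max_{v\in D_1}|v^\top\Delta|1_{\mathcal G}\Big\|_2\lesssim\gamma\delta\ell/\sqrt n.$$
By (7) and Chevet's inequality, $\|F(\Delta)1_{\mathcal E}\|_4\lesssim\gamma\ell$. The event $\mathcal E\setminus\mathcal G$ therefore contributes at most $C\gamma\ell n^{-7/4}\lesssim\gamma\delta\ell/\sqrt n$ in $L^2$.

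*The remainder.* By Lemma C.6, on $\mathcal E$,
$$\sup_{v\in D_2}|v^\top\Delta|\le2F(U)+\varrho|a|+\frac{|b|}n\sup_{v\in D_2}|Zv|.\tag{9}$$
Chevet's inequality gives $\|\sup_{v\in D_2}|Zv|\|_4\lesssim\ell+\sqrt n\varrho\lesssim\ell/\delta$. Each term on the right of (9) thus has $L^2$ norm $\lesssim\gamma\delta\ell/\sqrt n$ on $\mathcal E$. This proves (a).

*(b)* The vector $w1_{\mathcal E}$ satisfies the hypotheses of Lemma C.2, by (7), Lemma C.5 and Bernstein's inequality for $\bar w$. Apply Markov's inequality with $q=1+t^2$, and use $\mathbb P(G>C\gamma)\le e^{-n}$. ∎

## D Proof of the variance and bias formulas

For any class, let $\Phi=\mathbb E\|\tilde\theta-\theta_t\|_{\mathcal T}^2=\mathbb E\|m+S\bar w\|_{\mathcal T}^2$. By Lemma C.2, the $L^4$ norm of $\|m+S\bar w\|_{\mathcal T}$ is $\lesssim\|m\|_{\mathcal T}+\gamma\ell/\sqrt n$. Also $\mathbb P(\mathcal E^c)^{1/4}\lesssim\delta$. Theorem 3.1(a) therefore gives
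$$\Big|\big(\mathbb E[\mathcal R_{\mathcal T}1_{\mathcal E}]\big)^{1/2}-\Phi^{1/2}\Big|\le C\delta\Big(\|m\|_{\mathcal T}+\frac{\gamma\ell}{\sqrt n}\Big).\tag{10}$$

*Proof of Theorem 3.3(a).* The case $T=0$ is trivial. Otherwise write $STS=\ell^2\sum_ja_jv_jv_j^\top$, with unit vectors $v_j$ and weights $a_j\ge0$ summing to one. By (6), on $\mathcal E$,
$$nV_T/\ell^2=\sum_ja_j|u[v_j]|^2/n .$$
Lemma C.3 and the concentration of $|Zv_j|$ around $\sqrt n$ give $\|(|u[v_j]|/\sqrt n-1)1_{\mathcal E}\|_q\lesssim\delta_q$. By Minkowski's inequality, $\|(\sqrt{nV_T}/\ell-1)1_{\mathcal E}\|_q\lesssim\delta_q$. Apply Markov's inequality with $q=t^2$. ∎

*Proof of Theorem 3.3(b).* The vector $\bar w$ is centered with covariance $\Gamma/n$. So
$$\Phi=\|m\|_T^2+\operatorname{tr}(STS\,\Gamma)/n\ge\nu\big(\|m\|_T^2+\gamma^2\ell^2/n\big).$$
The claim follows from (10). ∎

## E Proof of the worst-case bounds

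### E.1 Matching bounds

**Lemma E.1.** *If the coordinates of $z$ are independent and $p\le e^n$, then*
$$\gamma\,\mathbb EF(g)\lesssim\sqrt n\,\mathbb EF(\bar w)+\gamma\ell_0.$$

*Proof.* Cut $\{1,\dots,p\}$ at the first index, if any, where the partial sums of $\phi_i^2$ exceed $\gamma^2/2$. This produces at most one singleton and two sets $I$ with $|\phi_I|^2\le\gamma^2/2$. The singleton contributes at most $\ell_0$ to $\mathbb EF(g)$. It suffices to bound $\gamma\,\mathbb EF(g_I)$ for one such set $I$, where subvectors are padded with zeros.

If $\sigma>0$, regard the normalized noise as an extra column of $Z$, with index $0$ and coefficient $\phi_0=\sigma$. Let $J$ consist of $I^c=\{1,\dots,p\}\setminus I$ and this extra index. Then $|\phi_J|^2\ge\gamma^2/2$.

*Step 1: a bilinear part.* In the coordinate blocks $(I,I^c)$,
$$W:=n\big(\bar w-\mathbb E[\bar w\mid Z_I]-\mathbb E[\bar w\mid Z_J]\big)=\big(Z_I^\top Z_J\phi_J,\;Z_{I^c}^\top Z_I\phi_I\big).$$
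Jensen's inequality gives $\mathbb EF(W)\le3n\,\mathbb EF(\bar w)$.

*Step 2: reduction to signs.* Let $\xi$ be any entry and $\xi'$ an independent copy. Let $s=\operatorname{sign}(\xi-\xi')$, with ties broken at random. Then $s$ is a uniform sign and $\mathbb E[\xi\mid s]=as$, where $a=\frac12\mathbb E|\xi-\xi'|\ge c$. The last inequality uses unit variance and a bounded fourth moment.

Hence $\mathbb E\psi(\xi)\ge\mathbb E\psi(cs)$ for every convex $\psi$. The function $F(W)$ is convex in each entry, and $W$ is bilinear in $(Z_I,Z_J)$. At the cost of a factor $c^2$ in the lower bound for $\mathbb EF(W)$, we may therefore take all entries to be independent signs.

*Step 3: conditioning.* Let $b=Z_J\phi_J$, let $s_r=\operatorname{sign}b_r$ with $\operatorname{sign}0=1$, and let $\chi=Z_I^\top s$. The coordinates of $\chi$ are independent sums of $n$ signs, and $\chi$ is independent of $Z_J$. By exchangeability, $\mathbb E[Z_I\mid\chi,Z_J]=s\chi^\top/n$. Therefore
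$$\mathbb E[W\mid\chi]=\big(\mathbb E|b_1|\,\chi,\;(\chi^\top\phi_I)\,\mathbb E[s_1z_{1,I^c}]\big).$$
Khintchine's inequality gives $\mathbb E|b_1|\gtrsim\gamma$, and Bessel's inequality gives $|\mathbb E[s_1z_{1,I^c}]|\le1$. Since $\mathbb E|\chi^\top\phi_I|\le\gamma\sqrt n$, we obtain
$$\gamma\,\mathbb EF(\chi)\lesssim\mathbb EF(W)+\gamma\sqrt n\,\ell_0 .$$

*Step 4: comparison with Gaussians.* Let $g_i'=g_i1\{|g_i|\le2\sqrt n\}$. The standard binomial lower bound states that $\mathbb P(\chi_i\ge x\sqrt n)\ge ce^{-Cx^2}$ for $0\le x\le c\sqrt n$. It implies
$$\mathbb P(|g_i'|>t)\le C\,\mathbb P(C|\chi_i|/\sqrt n>t)\qquad\text{for all }t>0.$$
By (A4), $\mathbb EF(g_I')\lesssim\mathbb EF(\chi)/\sqrt n$. Finally, $\mathbb E|g-g'|^2\lesssim pe^{-n}\le1$, so $\mathbb EF(g_I-g_I')\lesssim\ell_0$. Combining the four steps proves the lemma. ∎

*Proof of Theorem 3.2(a).* The upper bound follows from (10) and Lemma C.2.

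For the lower bound, choose $v\in D$ with $|v|=\ell_0$. Then $\mathbb EF(\bar w)^2\ge v^\top\Gamma v/n\ge\nu\gamma^2\ell_0^2/n$. The Gaussian Poincaré inequality gives $\ell\le\mathbb EF(g)+\ell_0$. Together with Lemma E.1, these imply $\|F(\bar w)\|_2\gtrsim\sqrt\nu\,\gamma\ell/\sqrt n$.

Jensen's inequality gives $\|m\|_{\mathcal T}\le\Phi^{1/2}$, and then $\|F(\bar w)\|_2\le2\Phi^{1/2}$ by the triangle inequality. Hence $\Phi\gtrsim\nu(\|m\|_{\mathcal T}^2+\gamma^2\ell^2/n)$. Since $\delta^2\le c\nu$, the error in (10) can be absorbed. ∎

*Proof of Corollary 3.5.* Let $M=\|m\|_{\mathcal T}^2+\gamma^2\ell^2/n$. Sufficiency of $M\to0$ follows from Theorem 3.2(a) and Markov's inequality.

For necessity, Lemma C.2 applied to $w1_{\mathcal E}$ gives $\mathbb E[\mathcal R_{\mathcal T}^21_{\mathcal E}]\lesssim M^2$. Theorem 3.2(a) and the Paley–Zygmund inequality then give $\mathbb P(\mathcal R_{\mathcal T}\ge c\nu M)\ge c\nu^2$. ∎

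### E.2 The sharp constant

*Proof of Theorem 3.2(b).* Rescale so that $\sigma=1$, and let $\varepsilon\in\mathbb R^n$ be the noise vector. Put $\Psi=\mathbb E\|m+Sg/\sqrt n\|_{\mathcal T}^2$. Convexity and the symmetry of $g$ give $\Psi\ge\max\{\|m\|_{\mathcal T}^2,\ell^2/n\}$. We also have $\gamma^2\le2$ and $\zeta\lesssim1$. By (10), it suffices to prove
$$|\Phi^{1/2}-\Psi^{1/2}|\lesssim(|\phi|+\zeta)\,\ell/\sqrt n.\tag{11}$$

Let $\varepsilon_r'=\varepsilon_r1\{|\varepsilon_r|\le1/\zeta\}$. The bounded fourth moment gives $\|\varepsilon-\varepsilon'\|_2\lesssim\zeta\sqrt n$. Decompose
$$\bar w=Z^\top\varepsilon'/n+Z^\top(\varepsilon-\varepsilon')/n+\bar w[\phi].$$
By (A1) conditionally on the noise, the second term changes $\Phi^{1/2}$ by at most $C\zeta\ell/\sqrt n$. By Lemma C.2, the third changes it by at most $C|\phi|\ell/\sqrt n$.

Now fix $\varepsilon'$. The coordinates of $Z^\top\varepsilon'$ are independent, and (A5) applies to each with $a=c\zeta$. Couple each coordinate separately. We obtain a standard Gaussian vector $g$ such that $\xi=Z^\top\varepsilon'-|\varepsilon'|g$ has independent centered coordinates with
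$$\mathbb Ee^{c\zeta|\xi_i|}\le1+\sqrt n.$$
Thus $|\xi_i|$ is stochastically dominated by $C\zeta^{-1}(\log n+E_i)$, where the $E_i$ are independent standard exponential variables.

Let $s_i$ be independent signs. Symmetrization and contraction give
$$\|F(\xi)\|_2\lesssim\zeta^{-1}\Big(\log n\,\|F(s)\|_2+\big\|F\big((s_iE_i)_i\big)\big\|_2\Big).$$
Jensen's inequality gives $\|F(s)\|_2\lesssim\ell$. The variable $s_iE_i$ has the law of $\sqrt{2E_i}\,g_i$ with independent factors. By contraction, the last norm is therefore at most $(2\,\mathbb E\max_iE_i)^{1/2}\ell\lesssim\sqrt{\log p}\,\ell$. Altogether, uniformly in $\varepsilon'$,
$$\|F(\xi)\|_2\lesssim\zeta^{-1}\big(\log n+\sqrt{\log p}\big)\ell\lesssim\zeta\sqrt n\,\ell.$$

We may thus replace $Z^\top\varepsilon'/n$ by $|\varepsilon'|g/n$ at a cost of $C\zeta\ell/\sqrt n$. Since $\big\||\varepsilon'|/\sqrt n-1\big\|_2\lesssim\zeta$, replacing this in turn by $g/\sqrt n$ has the same cost. This proves (11). ∎
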